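# Second-order efficiency of the nonparametric maximum likelihood estimator in missing data and biased sampling models with bounded weights

Claude

*Autonomous unpublished manuscript*

We derive an exact identity that writes the error of the nonparametric maximum likelihood estimator of a bounded linear parameter as the efficient term plus a product of two errors. We apply it to missing data models with a known selection function and to biased sampling models with an unknown truncation distribution, assuming bounded normalized weights, a probability of complete observation bounded away from zero, and nonsingular information. The jackknifed estimator then has mean squared error $\sigma^2/n+\gamma^2/n^2+O(n^{-5/2})$ with an explicit $\gamma^2$. This constant is locally minimax among all estimators whose bias is locally uniformly $o(1/n)$. Without selection the jackknife is not needed. No Donsker or smoothness condition is used. We compute $\gamma^2$ for the random truncation model.

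*Keywords:* Deficiency; efficient influence function; jackknife; second-order efficiency

## 1. Introduction

Consider an i.i.d. sample $O_1,\dots,O_n$, with empirical distribution $P_n$, from a law $P=P_{F,G}$ indexed by two unknown distributions. The parameter of interest is $\Psi(F)=F\psi=\int\psi\,dF$, where $\psi$ is bounded and measurable. Let $F_n$ be the nonparametric maximum likelihood estimator (NPMLE) of $F$.

In missing data and biased sampling models $P_{F,G}=P'_{F,G}/\alpha(F,G)$, where $P'$ and $\alpha$ are linear in $F$. For such models van der Laan (1995) obtained the identity

$$\Psi(F_n)-\Psi(F)=\frac{\alpha(F,G)}{\alpha(F_n,G)}\int \ell^*(F_n,G,\Psi)\,d(P_n-P),\tag{1}$$

where $\ell^*$ is the efficient influence function. It requires the efficient score equation and a continuity property of $\ell^*$ at $F_n$. Together with a Donsker condition and a consistency condition, it implies that $\Psi(F_n)$ is efficient.

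Efficiency concerns only the leading term $\sigma^2/n$ of the risk, which many estimators share. We show that maximum likelihood is optimal in the next term as well. We replace (1) by an identity (see (7)) in which $\ell^*$ is evaluated at the true $F$ and the remainder is an explicit product. From it we read off a constant $\gamma^2$ (see (11)) and prove two results.

First, the jackknifed NPMLE has bias $O(n^{-2})$ and mean squared error

$$\frac{\sigma^2}{n}+\frac{\gamma^2}{n^2}+O(n^{-5/2}).\tag{2}$$

In missing data models without selection the NPMLE itself has these properties (Theorem 2).

Second, no estimator whose bias is uniformly $o(1/n)$ near $F$ can lower the constant $\gamma^2$ uniformly on a neighbourhood of $F$. The uncorrected NPMLE is optimal in the same sense among estimators that share its bias (Theorem 3). The competitors need not have an expansion of any kind.

These two results need conditions (C1)–(C3) below. The normalized weights must be bounded, complete observations must have probability bounded away from zero, and the information must be nonsingular. Moreover, either the selection function is known or all observations are complete. So we do not cover every model to which (1) applies. Within this class, however, the sample spaces and weights are otherwise arbitrary, and no score equation, consistency or entropy condition is assumed.

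First-order theory for such estimators is given by Gill *et al.* (1988), van der Vaart (1994), van der Laan (1996), Stute and Wang (2008) and de Uña-Álvarez and Van Keilegom (2021). For the closely related Sinkhorn equations with bounded cost, Rigollet and Stromme (2022) and González-Sanz and Hundrieser (2023) obtained first-order results without Donsker conditions by working on the sample points. We do the same.

Second-order efficiency of maximum likelihood is classical in finite-dimensional models (Rao 1961; Efron 1975; Pfanzagl and Wefelmeyer 1978; Ghosh *et al.* 1980), also after jackknifing (Hahn *et al.* 2002). Some of these authors call it third-order efficiency. Pfanzagl (1985) treats general models at the preceding order, the $n^{-1/2}$ term of the distribution. The second-order bounds of Dalalyan *et al.* (2006) are determined by a smoothness class. Higher-order estimators aim to weaken the rate conditions for first-order efficiency (Wang and van der Laan 2026), and Velez (2026) compares second-order risks within a family of cross-fitted estimators. We know of no earlier optimality theorem at order $n^{-2}$ for the infinite-dimensional models considered here, even for the product limit estimators.

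Section 2 describes the models and derives the identity. Section 3 uses it to compute the risk and to prove the lower bound, and ends with the random truncation model.

## 2. Missing data and biased sampling models

All spaces are standard Borel, and all functions and estimators are measurable. Let $X\sim F$ on $\mathcal X$ and $C\sim G$ be independent. The pair is selected with probability $w(X,C)$. After selection we see either a complete observation $(X,C)$, marked by $\Delta=1$, or an incomplete observation $(Y,C)$, marked by $\Delta=0$:

$$dP_{F,G}=\begin{cases}\alpha^{-1}w_1(x,c)\,dF(x)\,dG(c),&\Delta=1,\\[2pt] \alpha^{-1}\left\{\int w_0(x,y,c)\,dF(x)\right\}d\mu(y)\,dG(c),&\Delta=0.\end{cases}\tag{3}$$

Here $\mu$ is $\sigma$-finite, $w_0,w_1\ge0$ are given, $w=w_1+\int w_0\,d\mu\le 1$, and $\alpha=\iint w\,dF\,dG>0$. Missing data models without selection have $w\equiv1$. Pure biased sampling models, such as single, double and multivariate truncation, have $w_0\equiv0$.

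Let $z$ stand for either a pair $(y,c)$ or a value $c$, and put $w_z=w_0(\cdot,y,c)$ or $w_z=w(\cdot,c)$ accordingly. Let $\mathcal Z$ be the set of $z$ with $0<Fw_z<\infty$. The other values have probability zero and are discarded. The normalized weight

$$k_z=w_z/Fw_z$$

is the conditional density of $X$ given $z$ and selection, relative to $F$.

To an observation $o$ attach the signed measure $N_o=(1-\Delta)\delta_{(y,c)}-\delta_c$ on $\mathcal Z$, and the signed measure $M_o=\Delta\delta_x+N_o$ on the disjoint union $\mathcal S=\mathcal X\sqcup\mathcal Z$. Write $N_n,M_n$ for their sample averages and $N,M$ for their expectations. The measure $M_n$ has total mass $0$ and total variation $2$.

After maximization over $G$, the log-likelihood of a candidate $F_1$, divided by $n$, is up to a constant

$$L_n(F_1)=\int_{\mathcal X}\log F_1\{x\}\,M_n(dx)+\int\log (F_1k_z)\,N_n(dz).\tag{4}$$

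Its maximizers do not depend on how the $w_z$ are normalized. In particular, under coarsening at random they do not depend on the coarsening probabilities.

Put $\pi(x)=-\int k_z(x)\,N(dz)$. By (3), $\pi(x)=\alpha^{-1}\int w_1(x,c)\,dG(c)$ for $F$-almost all $x$, so $dM=\pi\,dF$ on $\mathcal X$. The efficient score operator and the information operator (Bickel *et al.* 1993) are

$$Ag(o)=\Delta g(x)+\int F(k_zg)\,N_o(dz),\qquad Ig=\pi g+\int k_z\,F(k_zg)\,N(dz).\tag{5}$$

Indeed $Ag=E\{g(X)\mid O\}-E\{g(X)\mid C\}$ in the selected population. Hence

$$P(Ag)=0,\qquad P(Ag\,Ag')=F(g\,Ig').\tag{6}$$

Suppose that a bounded $h$ solves $Ih=\psi-\Psi(F)$ everywhere. Then $\ell^*=Ah$ is the efficient influence function at the true parameter. Put

$$\phi_z=k_z\{h-F(k_zh)\}.$$

Then $F\phi_z=0$ and $Ih=-\int\phi_z\,N(dz)$. Integrating the last equation against $F_n$ gives

$$\Psi(F_n)-\Psi(F)=-\int F_n\phi_z\,N(dz).$$

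On the other hand, differentiating (4) along the distributions proportional to $e^{\epsilon h}\,dF_n$ gives

$$0=P_n(\Delta h)+\int\frac{F_n(k_zh)}{F_nk_z}\,N_n(dz)=P_n\ell^*+\int\frac{F_n\phi_z}{F_nk_z}\,N_n(dz).$$

Adding the two equations proves the following.

**Theorem 1.** *In model (3), suppose that $Ih=\psi-\Psi(F)$ for a bounded $h$. Suppose that $L_n(F_n)$ is finite and that $F_n$ maximizes $L_n$ among the distributions equivalent to $F_n$. Then*

$$\Psi(F_n)-\Psi(F)=P_n\ell^*+\int (F_n-F)\phi_z\left\{\frac{N_n(dz)}{F_nk_z}-N(dz)\right\}.\tag{7}$$

This elementary identity rests on the same linearity as (1). It needs neither an influence function at $F_n$ nor complete observations. Its useful feature is that one factor of the remainder is the error of the NPMLE of another linear parameter. To first order that factor is a score, and this is the source of the optimality.

From now on we assume:

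- **(C1)** For some $\kappa<\infty$, $k_z(x)\le\kappa$ and $\pi(x)\ge1/\kappa$ for all $x$ and $z$.
- **(C2)** If $g$ is bounded and $Ag=0$ almost surely, then $g$ is $F$-almost surely constant.
- **(C3)** Either $w(x,c)$ does not depend on $c$, or $w_0\equiv0$.

In the first case of (C3), condition (C2) follows from (C1) by looking at the complete observations. In the second case, (C2) says that no nonconstant function of $X$ is $P$-almost surely a function of $C$.

We take $F_n$ to maximize (4) over the distributions whose support is the set of completely observed $X_i$. If no finite maximum is attained, $F_n$ is an arbitrary distribution. Remark 1 compares this with unrestricted maximization.

**Inverses.** Let $T$ be an integral operator with a bounded kernel $t$ relative to a finite signed measure $M$, and let $1+T$ be injective on $L^2(|M|)$. Since $T$ is Hilbert–Schmidt, $1+T$ is invertible there. The kernel

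$$\bar t(s,s')=-t(s,s')+\int t(s,\cdot)\,(1+T)^{-1}t(\cdot,s')\,dM$$

is bounded and measurable. With $*$ denoting composition of kernels under $M$, it satisfies at every $(s,s')$

$$t+\bar t+\bar t*t=0=t+\bar t+t*\bar t.\tag{8}$$

Thus $1+T$ is invertible on the bounded functions, with inverse $1+\bar T$.

Apply this to $\pi^{-1}J$, where $Jg=Ig+Fg$. A null vector $g$ is essentially bounded and satisfies $0=F(gJg)=P(Ag)^2+(Fg)^2$, so it vanishes by (C2). For bounded $f$ we may therefore define $\ell_f=AJ^{-1}f$. Since $F(Ig)=0$ for all $g$, we have $IJ^{-1}f=f-Ff$, and so

$$P(\ell_f\,Ag)=F(fg)-Ff\,Fg.\tag{9}$$

In particular Theorem 1 applies with $h=J^{-1}\psi$ and $\ell^*=\ell_\psi$.

**The second-order kernel.** Replacing each factor in (7) by its first-order term suggests the bounded kernel

$$\Gamma(o,o')=\int\ell_{\phi_z}(o')\,\big\{N_o(dz)-N(dz)-\ell_{k_z}(o)\,N(dz)\big\}.\tag{10}$$

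It has mean zero in each argument. For each $o$, the function $\Gamma(o,\cdot)$ is of the form $Ag$. Define

$$\sigma^2=P\ell^{*2},\qquad b=\int\Gamma(o,o)\,dP(o),\qquad\gamma^2=\frac12\iint\{\Gamma(o,o')+\Gamma(o',o)\}^2\,dP(o)\,dP(o').\tag{11}$$

If $w\equiv1$, then $b=0$. In that case $k_c=1$, so $\ell_{k_c}=0$ and $\phi_c$ does not depend on $c$. Hence the points $z=c$ contribute nothing to (10). The other $z$ are themselves incomplete observations, and $b$ is the integral over them of

$$\ell_{\phi_z}(z)-P(\ell_{k_z}\ell_{\phi_z}).$$

With $g=J^{-1}\phi_z$, both terms equal $F(k_zg)-Fg$, by (5) and (9).

**Neighbourhoods.** Let $\mathbb B$ be the Banach space of bounded measurable functions on $\mathcal X$. For $u\in\mathbb B$ put $dF_u\propto e^u\,dF$, $dG_u(c)\propto dG(c)/F(k_ce^u)$ and $P_u=P_{F_u,G_u}$. A subscript $u$ marks quantities computed at $P_u$. We have

$$\log\frac{dP_u}{dP}(o)=\Delta u(x)+\int\log F(k_ze^u)\,N_o(dz),\tag{12}$$

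and the derivative of (12) in the direction $g$ is $A_ug$.

Near $u=0$, all the functions and kernels above are smooth in $u$ for the supremum norm. This is because they arise from exponentials, bounded multilinear maps and inversions in Banach algebras of functions or kernels. The same holds for the kernels constructed in Section 3. We fix an open ball $U_0$ about $0$ on which (C1) holds with $2\kappa$ and on which the two inverses we use, those of $J$ and of the operator $1+T$ in Section 3, have uniformly bounded kernels.

A $C^1$ vector field on a Banach space has a local flow that is $C^1$ jointly in time and starting point (Lang 1999, Chapter IV). We shall use the flow of

$$du/d\tau=h_u.\tag{13}$$

Along its curves the score is $\ell^*_u$, and $d\Psi(F_u)/d\tau=\sigma_u^2$ by (9). These curves are the universal least favourable submodels of van der Laan and Gruber (2016).

## 3. Second-order efficiency

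Write $W_n=O_*(a_n)$ if $(E|W_n|^p)^{1/p}=O(a_n)$ for every $p<\infty$. Call a sequence of events *negligible* if their probabilities are $O(n^{-p})$ for every $p$. Up to Theorem 2, the constants depend on the model only through $\kappa$, $\sup|\psi|$ and the bounds on the inverse kernels. The estimates therefore hold uniformly under $P_u$, $u\in U_0$, and we suppress $u$.

**Polynomials in the empirical distribution.** Let $\nu_n=P_n-P$, and write $\nu_n^jf$ for the integral of $f$ against the $j$-fold product of $\nu_n$. Let $\mathcal V_j$ consist of the quantities $\nu_n^jf$ in which $f$ is bounded and does not depend on $n$. We call these *terms of degree $j$*, and we allow $f$ to contain free variables.

Degrees add under multiplication. Integrating a free variable against a fixed finite measure preserves the degree. Integrating it against $M_n-M=\int M_o\,\nu_n(do)$ raises the degree by one. For functions of one or two variables in $\mathcal S$, let $\|\cdot\|_n$ be the maximum absolute value over the support of $M_n$, which has at most $2n$ points.

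**Lemma 1.** *If $V\in\mathcal V_j$ has no free variables, then $V=O_*(n^{-j/2})$. Moreover $EV$ is a polynomial in $1/n$ with no power below $\lceil j/2\rceil$, whose coefficients are linear combinations of integrals of $f$ and its diagonals. If $V\in\mathcal V_j$ has one or two free variables in $\mathcal S$, then $\|V\|_n=O_*(n^{-j/2+1/4})$. If $j=2$ and $f$ has mean zero in each argument, then*

$$EV=\frac1n\int f(o,o)\,dP,\qquad \operatorname{var}V=\frac1{2n^2}\iint\{f(o,o')+f(o',o)\}^2\,dP\,dP+O(n^{-3}).\tag{14}$$

*Proof.* Write each $\nu_n$ as $n^{-1}\sum_i(\delta_{O_i}-P)$ and expand. A summand has mean zero if some index occurs exactly once. Grouping the other summands by their pattern of equal indices gives the claim on $EV$. Applied to $V$ and $V^2$ this gives (14), and applied to even powers $V^p$ it gives the moment bound.

If the free variables are functions of $O_1,O_2$, a summand of $V^p$ still has mean zero when an index other than $1,2$ occurs exactly once. This leaves $O(n^{jp/2})$ summands, each of size $O(n^{-jp})$. Sum over at most $4n^2$ arguments and take $p\ge8$. ∎

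**The likelihood equations.** Define a bounded kernel on $\mathcal S$ by

$$t(x,x')=\frac1{\pi(x)\pi(x')},\qquad t(z,x)=-t(x,z)=\frac{k_z(x)}{\pi(x)},\qquad t(z,z')=0.$$

Let $T$ and $T_n$ be the operators with this kernel relative to $M$ and $M_n$. If $(1+T)v=0$, then $v(z)=-F(k_zv)$ on $\mathcal Z$, and substituting this into the equation on $\mathcal X$ gives $Jv=0$. Thus $1+T$ is injective and (8) applies. On the support of $M_n$ consider the equation

$$e(\xi):=\xi-1-T_n(1/\xi)+T1=0.\tag{15}$$

**Lemma 2.** *There are constants $\rho\in(0,1/2)$ and $B$ such that, outside a negligible event, the following hold. Equation (15) has a unique solution with $\|\xi-1\|_n\le\rho$. Every $\xi'$ in this ball satisfies $\|\xi'-\xi\|_n\le2B\|e(\xi')\|_n$. Finally,*

$$dF_n=\frac{dM_n}{\pi\xi}\ \text{ on }\mathcal X,\qquad F_nk_z=\xi(z)\ \text{ on the support of }N_n.$$

*Proof.* We first invert $1+T_n$, by a device familiar from quadrature methods for integral equations (Anselone 1971). Let $\bar T_n$ have kernel $\bar t$ relative to $M_n$. By (8), the operator $(1+\bar T_n)(1+T_n)-1$ has kernel

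$$\int\bar t(s,\cdot)\,t(\cdot,s')\,d(M_n-M),$$

which is of degree one. By Lemma 1, this operator has norm at most $1/2$ for $\|\cdot\|_n$ outside a negligible event. The square matrix $1+T_n$ then has an inverse of norm at most $B=2(1+2\sup|\bar t|)$.

Put $\Phi(\xi)=\xi-(1+T_n)^{-1}e(\xi)$. Then

$$\Phi(\xi)-\Phi(\xi')=(1+T_n)^{-1}T_n\Big\{(\xi-\xi')\Big(1-\frac1{\xi\xi'}\Big)\Big\}.$$

For a small constant $\rho$, the map $\Phi$ therefore has Lipschitz constant at most $1/2$ on the ball. Since $e(1)=-(T_n-T)1$ has degree one, $\|\Phi(1)-1\|_n\le\rho/4$ outside a negligible event. The contraction principle now gives a unique solution $\xi$ in the ball, the bound $\|\xi-1\|_n\le\rho/2$, and the stated inequality.

Define the measure $d\hat F=dM_n/(\pi\xi)$ on $\mathcal X$. Equation (15) reads

$$\xi(z)=\hat Fk_z,\qquad \frac{M_n\{x\}}{\hat F\{x\}}+\int\frac{k_z(x)}{\hat Fk_z}\,N_n(dz)=\hat F1-1.$$

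The first equation shows that $\hat F\ne0$. Integrating the second against $\hat F$ gives $0=M_n(\mathcal S)=(\hat F1-1)\hat F1$. So $\hat F$ is a probability measure and a stationary point of (4).

In the first case of (C3), $L_n(F_1)$ is concave in the probability measure $w\,dF_1/F_1w$. In the second case it is concave in the logarithms of the masses. Hence $\hat F$ is a maximizer, and the set of maximizers is connected. Every maximizer defines a solution of (15), continuously, and $\xi$ is an isolated solution. Thus $F_n=\hat F$. ∎

**Expansion of the NPMLE.** We now solve (15) degree by degree. Put $\xi_0=v_0=1$ and define $\xi_j,v_j\in\mathcal V_j$ on all of $\mathcal S$ by

$$(1+T)\xi_j=(T_n-T)v_{j-1}-T\sum_{i=1}^{j-1}\xi_iv_{j-i},\qquad v_j=-\sum_{i=1}^j\xi_iv_{j-i}.$$

Let $\bar\xi=\sum_{j\le m}\xi_j$ and $\bar v=\sum_{j\le m}v_j$. Then $\bar\xi\bar v-1$ contains only terms of degree above $m$. Since $\xi_j=Tv_j+(T_n-T)v_{j-1}$ for $j\ge1$, we also have

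$$e(\bar\xi)=T_n(\bar v-1/\bar\xi)-(T_n-T)v_m.$$

By Lemma 1, $\bar\xi$ lies in the ball of Lemma 2 outside a negligible event. Outside such an event, Lemmas 1 and 2 give

$$\|1/\xi-\bar v\|_n=O_*(n^{-m/2}).\tag{16}$$

The part of degree one in $F_nf$ is

$$\dot Ff=\int_{\mathcal X}\frac f\pi\,d(M_n-M)-F(f\xi_1).$$

The equation for $\xi_1$ says that $\xi_1(z)=\dot Fk_z$ and that

$$\pi(x)\xi_1(x)=\dot F1+\int k_z(x)\,\dot Fk_z\,N(dz)-\int k_z(x)\,(N_n-N)(dz).$$

Integrate this against $g\,dF$ and use $F(\pi g\xi_1)=\nu_n(\Delta g)-\dot F(\pi g)$. The result is $\nu_n(Ag)=\dot F(Jg)$. Hence $\dot Ff=\nu_n\ell_f$ and $v_1(z)=-\nu_n\ell_{k_z}$.

Now express $F_n$ and $F_nk_z$ in (7) through $1/\xi$, and replace $1/\xi$ by $\bar v$. By (16) the error is $O_*(n^{-m/2})$. The remainder in (7) becomes a finite sum of terms of various degrees. Its two factors have no part of degree zero, and their parts of degree one are

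$$\nu_n\ell_{\phi_z}\qquad\text{and}\qquad (N_n-N)(dz)-\nu_n\ell_{k_z}\,N(dz).$$

The part of degree two is therefore $\nu_n^2\Gamma$. Negligible events do not matter, because $\Psi(F_n)$ and all the terms are bounded. Using (16) with $m+1$ in place of $m$, we obtain for every $m\ge2$

$$\Psi(F_n)-\Psi(F)=\nu_n\ell^*+\nu_n^2\Gamma+\sum_{j=3}^m\nu_n^jf_j+O_*(n^{-(m+1)/2}),\tag{17}$$

where the kernels $f_j$ are bounded and continuous in $u$.

**The jackknife.** Let $F_{n,-i}$ be the NPMLE computed without $O_i$, and put

$$\tilde\Psi_n=n\Psi(F_n)-\frac{n-1}n\sum_{i=1}^n\Psi(F_{n,-i}).$$

Apply (17) with $m=5$ to each of these samples. The remainders contribute $O_*(n^{-2})$. Deleting $O_i$ adds $(P_n-\delta_{O_i})/(n-1)$ to $\nu_n$, and these increments sum to zero. So a term $\nu_n^jf$, with $f$ symmetrized, contributes to $\Psi(F_n)-\tilde\Psi_n$ the amount

$$\sum_{l=2}^j\binom jl(n-1)^{1-l}\,\frac1n\sum_{i=1}^n\int f\,d\nu_n^{\,j-l}\,d(P_n-\delta_{O_i})^l.$$

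The average over $i$ is a sum of terms of degree at least $j-l$. Hence only $(j,l)=(2,2)$ and $(3,2)$ can exceed $O_*(n^{-2})$. For $(2,2)$ the part of degree zero is $b$. It follows that

$$\tilde\Psi_n=\Psi(F_n)-b/n+\nu_n\tilde f/n+O_*(n^{-2}),\tag{18}$$

with $\tilde f$ bounded and continuous in $u$.

**The risk.** Let $S_n=\Psi(F_n)$ and $\beta=b$, or let $S_n=\tilde\Psi_n$ and $\beta=0$. Put $R_n=S_n-\Psi(F)-\nu_n\ell^*$. By (17) with $m=3$, (18) and Lemma 1,

$$ER_n=\frac\beta n+O(n^{-2}),\qquad ER_n^2=\frac{\gamma^2+\beta^2}{n^2}+O(n^{-5/2}),\qquad E(R_n\,\nu_n\ell^*)=\frac q{n^2}+O(n^{-5/2}),$$

where $q$ is a continuous function of $u$.

To identify $q$, differentiate the bias along a curve of (13). The score of the sample is $n\nu_n\ell^*$, so

$$\frac d{d\tau}\{ES_n-\Psi(F)\}=nE(S_n\,\nu_n\ell^*)-\sigma^2=nE(R_n\,\nu_n\ell^*).$$

Integrate over $\tau$, multiply by $n$ and let $n\to\infty$. This gives $\beta(\tau)-\beta(0)=\int_0^\tau q$. Thus $q$ is the derivative $\dot\beta$ of $\beta$ along (13), and we have proved the following.

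**Theorem 2.** *Assume (C1)–(C3). Uniformly under $P_u$, $u\in U_0$, the NPMLE has bias $b/n+O(n^{-2})$, the jackknifed NPMLE has bias $O(n^{-2})$, and*

$$E\{\Psi(F_n)-\Psi(F)\}^2=\frac{\sigma^2}n+\frac{\gamma^2+b^2+2\dot b}{n^2}+O(n^{-5/2}),\tag{19}$$

$$E\{\tilde\Psi_n-\Psi(F)\}^2=\frac{\sigma^2}n+\frac{\gamma^2}{n^2}+O(n^{-5/2}).\tag{20}$$

*If $w\equiv1$, then $b=\dot b=0$.*

Efficient estimators do differ at this order. For instance, averaging $\tilde\Psi_{n/2}$ over two halves of the sample gives an efficient estimator with bias $O(n^{-2})$ and second-order constant $2\gamma^2$.

**The lower bound.** Let $S_n$ be either of the two estimators above, and let $U\subset U_0$ be a ball about $0$. Let $S_n'$ be any estimator with finite variance such that $D=S_n'-S_n$ satisfies

$$\delta_n:=\sup_{u\in U}|E_uD|=o(1/n).\tag{21}$$

We show that, on average over a suitable submodel, $D$ is nearly orthogonal to the error of $S_n$. Averaging over a smooth prior is the method of Ghosh *et al.* (1980), and the integration by parts is that of the van Trees inequality (Gill and Levit 1995). The submodel must contain the least favourable direction exactly at each of its points. It need only approximate the infinitely many directions that occur in $\Gamma$.

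Fix $\epsilon>0$. Since every $\Gamma(o,\cdot)$ is of the form $Ag$, there are bounded functions $a_1,\dots,a_d$ of $o$ and $g_1,\dots,g_d\in\mathbb B$ such that

$$\Big\|\Gamma-\sum_{j=1}^da_j\otimes Ag_j\Big\|_{L^2(P\times P)}<\epsilon.$$

For small $\theta=(\theta_0,\dots,\theta_d)$, let $u(\theta)$ be the solution of (13) at time $\theta_0$, started from $\sum_{j\ge1}\theta_jg_j$. By (12), the scores of this submodel are $\ell_j^\theta=A_{u(\theta)}\partial_ju(\theta)$. They are continuous in $\theta$ for the supremum norm. Moreover $\ell_0^\theta=\ell^*_{u(\theta)}$ for all $\theta$, and $\ell^0_j=Ag_j$ for $j\ge1$.

Choose a closed cube $\Theta$ about $0$ so small that, for all $\theta\in\Theta$, we have $u(\theta)\in U$ and the kernel $\Gamma_{u(\theta)}-\sum_{j\ge1} a_j\otimes\ell_j^\theta$ has norm less than $\epsilon$ in $L^2(P_{u(\theta)}\times P_{u(\theta)})$. Centring a kernel $f$ in each argument leaves $\nu_n^2f$ unchanged and does not increase its norm. So (14), (17) and (18) give, under $P_{u(\theta)}$,

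$$S_n-\Psi(F_{u(\theta)})=\nu_n\ell_0^\theta+\sum_{j=1}^d(\nu_na_j)(\nu_n\ell_j^\theta)+\frac{c(\theta)}n+\zeta_n.\tag{22}$$

Here $\nu_n=P_n-P_{u(\theta)}$, the function $c$ is bounded and nonrandom, and $E\zeta_n^2\le4\epsilon^2/n^2$ on $\Theta$ for large $n$.

Let $\lambda$ be a product of squared cosine densities on $\Theta$. It vanishes on the boundary and has finite Fisher information. Write $\mathbb E$ for expectation over both $\theta\sim\lambda$ and the sample, and put $\|D\|^2=\mathbb ED^2$. This is finite because the likelihood ratios are bounded for fixed $n$.

The derivative of the log-likelihood in $\theta_j$ is $n\nu_n\ell_j^\theta$, and $D$ does not depend on $\theta$. For $\chi=1$ or $\chi=\nu_na_j$, integration by parts in $\theta_j$ with the sample fixed therefore gives

$$n\,\mathbb E(D\chi\,\nu_n\ell_j^\theta)=-\mathbb E\{D(\partial_j\chi+\chi\,\partial_j\log\lambda)\}.$$

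Let $K$ denote constants that may depend on $\epsilon$ but not on $n$. For $j=0$ and $\chi=1$, the right side is at most $K\delta_n$ in absolute value. For $j\ge1$ and $\chi=\nu_na_j$, the derivative $\partial_j\chi=-P_{u(\theta)}(a_j\ell_j^\theta)$ is bounded and nonrandom, and $E\chi^2\le K/n$ for each $\theta$. By the Cauchy–Schwarz inequality, the right side is then at most $K\delta_n+Kn^{-1/2}\|D\|$ in absolute value. Inserting these bounds in (22) gives

$$\big|\mathbb E[D\{S_n-\Psi(F_{u(\theta)})\}]\big|\le\frac{K\delta_n}n+\frac{2\epsilon+Kn^{-1/2}}n\,\|D\|.$$

Write $\Psi$ for $\Psi(F_{u(\theta)})$. For $0\le\eta<1$, minimizing over the value of $\|D\|$ yields

$$\begin{aligned}\mathbb E\{(S_n'-\Psi)^2-(S_n-\Psi)^2-\eta D^2\}&=(1-\eta)\|D\|^2+2\mathbb E\{D(S_n-\Psi)\}\\&\ge-\frac{(2\epsilon+Kn^{-1/2})^2}{(1-\eta)n^2}-\frac{2K\delta_n}n.\end{aligned}$$

A supremum over $U$ is at least this average. Multiply by $n^2$, let $n\to\infty$, and then let $\epsilon\to0$. This proves (23) below. For (24), take $S_n=\tilde\Psi_n$ and $\eta=0$, use (20), and apply (23) to arbitrarily small balls inside $U$, recalling that $\gamma_u^2$ is continuous.

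**Theorem 3.** *Assume (C1)–(C3). Let $U\subset U_0$ be any ball about $0$, and let $S_n$ be $\Psi(F_n)$ or $\tilde\Psi_n$. If $S_n'$ has finite variance and satisfies (21), then for every $0\le\eta<1$,*

$$\liminf_{n\to\infty}\ \sup_{u\in U}\ n^2\Big[E_u\{S_n'-\Psi(F_u)\}^2-E_u\{S_n-\Psi(F_u)\}^2-\eta E_u(S_n'-S_n)^2\Big]\ge0.\tag{23}$$

*In particular, every estimator $S_n'$ whose bias is $o(1/n)$ uniformly on $U$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{u\in U}\ n^2\Big[E_u\{S_n'-\Psi(F_u)\}^2-\frac{\sigma_u^2}n\Big]\ge\gamma^2.\tag{24}$$

*As $U$ shrinks to $0$, the bound (24) is attained by $\tilde\Psi_n$. It is also attained by $\Psi(F_n)$ if $b_u$ vanishes near $0$, as it does when $w\equiv1$.*

By (23), a competitor satisfying (21) that stays at a distance of order $1/n$ from $S_n$ throughout $U$ is strictly worse somewhere in $U$. Some restriction on the bias is necessary when $\sigma^2>0$. Shrinking $\tilde\Psi_n$ towards the fixed number $\Psi(F)$ by the factor $1-a/n$ changes the constant to $\gamma_u^2-2a\sigma_u^2+a^2\{\Psi(F_u)-\Psi(F)\}^2$, which for $a>0$ is smaller near $u=0$.

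The functions $w_0,w_1$ are held fixed in Theorem 3. Hence, under coarsening at random, knowing the coarsening probabilities does not improve the bound, even at second order.

*Remark 1.* If $w_0\equiv0$, mass outside the observed $X_i$ cannot raise (4), so $F_n$ is an unrestricted NPMLE. In the other case of (C3), the derivative of (4) at $F_n$ towards a new atom $x$ is

$$\int \frac{k_z(x)}{\xi(z)}\,N_n(dz)\le-\pi(x)+\int k_z(x)\,(N_n-N)(dz)+2\kappa\|1/\xi-1\|_n.$$

Suppose the functions $z\mapsto k_z(x)$ form a measurable Vapnik–Chervonenkis class, as for censoring by intervals. Uniform deviations of fixed size over such a class have exponentially small probability (van der Vaart and Wellner 1996, Section 2.14). So outside a negligible event the derivative is negative for all $x$, and by concavity $F_n$ is again the unrestricted NPMLE. Thus Theorems 2 and 3 apply, with $b=0$, to the Kaplan–Meier estimator up to any time at which the probability of being at risk is positive. One merges all later lifetimes into a single atom.

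*Remark 2.* Condition (C3) was used only to identify the root $\hat F$ in Lemma 2 with the maximizer. Under (C1) and (C2) alone, both theorems hold for any estimator that equals this root outside a negligible event, uniformly on $U_0$.

**Example** (*Random truncation model*)

Let $w_1(x,c)=1\{x<c\}$, $w_0\equiv0$ and $\Psi(F)=F(x_0)$. Let $F$ be continuous and carried by $[0,x_1]$, let $G$ be carried by $[c_0,\infty)$, and put $\bar G=1-G$. Assume that $x_0<x_1$ and that $F(x_0)$, $F(c_0)$ and $\bar G(x_1)$ are positive.

Then $k_c\le1/F(c_0)$ and $\pi=\bar G/\alpha\ge\bar G(x_1)$, so (C1) holds. On the event $C>x_1$ we have $Ag=g(X)-Fg$, so (C2) holds. For $x_0\le x\le x_1$ define

$$r_n(x)=P_n(X\le x<C),\qquad r=Er_n=\frac{F\bar G}\alpha,\qquad d\Lambda=\frac{dF}F,\qquad H(x)=\int_x^{x_1}\frac{d\Lambda}r,$$

and put $m_n(dx)=P_n(X\in dx)-r_n(x)\,\Lambda(dx)$.

In reversed time, $m_n$ is a martingale with predictable variation $n^{-1}r_n\,d\Lambda$. Outside a negligible event the NPMLE is the product limit estimator (Woodroofe 1985; Keiding and Gill 1990), so we may take $F_n$ to be that estimator. The event that $r_n$ vanishes somewhere on $[x_0,x_1]$ is also negligible, since $r_n\ge P_n(X\le x_0,\,C>x_1)$. Outside it, the Duhamel equation (Gill and Johansen 1990) reads

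$$\frac{F_n(x)}{F(x)}-1=-Z_n(x)-\int_{(x,x_1]}W_n\,dm_n,\qquad Z_n(x)=\int_{(x,x_1]}\frac{dm_n}r,\qquad W_n=\frac{F_n}{Fr_n}-\frac1r,$$

where we set $W_n=0$ if $r_n=0$.

Both integrals have mean zero, so $b=0$. The same argument applies to every $P_u$, so $\dot b=0$. By (17), $W_n=O_*(n^{-1/2})$ uniformly in $x$, and the integral of $W_n$ has second moment $O(n^{-2})$. Hence $-F(x)Z_n(x)$ is the linear term of $F_n(x)$ in (17), and

$$rW_n=-\{Z_n+(r_n-r)/r\}+O_*(n^{-1})$$

uniformly in $x$. The integral of $W_n$ over $(x_0,x_1]$ has second moment $n^{-1}\int E(W_n^2r_n)\,d\Lambda$. Therefore

$$\gamma^2=F(x_0)^2\int_{x_0}^{x_1}\operatorname{var}\Big(Z_1+\frac{r_1}r\Big)\frac{d\Lambda}r.$$

Here $\operatorname{var}Z_1=H$ and $\operatorname{var}(r_1/r)=1/r-1$, while

$$E\{Z_1(x)r_1(x)\}=-\int_x^{x_1}\frac{F(x)\bar G(v)}{\alpha\, r(v)}\,\Lambda(dv)=-\{1-F(x)\}.$$

We obtain

$$\sigma^2=F(x_0)^2H(x_0),\qquad\gamma^2=F(x_0)^2\int_{x_0}^{x_1}\Big(H-1+\frac{2F-1}r\Big)\frac{d\Lambda}r.$$

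Without truncation, $r=F$ and $H=1/F-1$, so $\gamma^2=0$, as it must be for the empirical distribution function. If $G$ gives positive mass to $\{c:F(x_0)<F(c)<1\}$, then $Z_1+r_1/r$ varies with $C$ on a set of $x$ of positive $\Lambda$-measure, and $\gamma^2>0$. In either case the product limit estimator has mean squared error (2) without any correction, and it attains the bound (24).

## References

Anselone, P.M. (1971) *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*. Englewood Cliffs, NJ: Prentice-Hall.

Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993) *Efficient and Adaptive Estimation for Semiparametric Models*. Baltimore, MD: Johns Hopkins University Press.

Dalalyan, A.S., Golubev, G.K. and Tsybakov, A.B. (2006) Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.*, **34**, 169–201.

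de Uña-Álvarez, J. and Van Keilegom, I. (2021) Efron–Petrosian integrals for doubly truncated data with covariates: an asymptotic analysis. *Bernoulli*, **27**, 249–273.

Efron, B. (1975) Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.*, **3**, 1189–1242.

Ghosh, J.K., Sinha, B.K. and Wieand, H.S. (1980) Second order efficiency of the MLE with respect to any bounded bowl-shaped loss function. *Ann. Statist.*, **8**, 506–521.

Gill, R.D. and Johansen, S. (1990) A survey of product-integration with a view toward application in survival analysis. *Ann. Statist.*, **18**, 1501–1555.

Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Gill, R.D., Vardi, Y. and Wellner, J.A. (1988) Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.*, **16**, 1069–1112.

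González-Sanz, A. and Hundrieser, S. (2023) Weak limits for empirical entropic optimal transport: beyond smooth costs. arXiv:2305.09745.

Hahn, J., Kuersteiner, G. and Newey, W. (2002) Higher order properties of bootstrap and jackknife bias corrected maximum likelihood estimators. Working paper.

Keiding, N. and Gill, R.D. (1990) Random truncation models and Markov processes. *Ann. Statist.*, **18**, 582–602.

Lang, S. (1999) *Fundamentals of Differential Geometry*. New York: Springer.

Pfanzagl, J. (1985) *Asymptotic Expansions for General Statistical Models*. Lecture Notes in Statistics 31. Berlin: Springer.

Pfanzagl, J. and Wefelmeyer, W. (1978) A third-order optimum property of the maximum likelihood estimator. *J. Multivariate Anal.*, **8**, 1–29.

Rao, C.R. (1961) Asymptotic efficiency and limiting information. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, **1**, 531–545.

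Rigollet, P. and Stromme, A.J. (2022) On the sample complexity of entropic optimal transport. arXiv:2206.13472.

Stute, W. and Wang, J.-L. (2008) The central limit theorem under random truncation. *Bernoulli*, **14**, 604–622.

van der Laan, M.J. (1995) An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models. *Bernoulli*, **1**, 335–341.

van der Laan, M.J. (1996) Efficient estimation in the bivariate censoring model and repairing NPMLE. *Ann. Statist.*, **24**, 596–627.

van der Laan, M.J. and Gruber, S. (2016) One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. *Int. J. Biostat.*, **12**, 351–378.

van der Vaart, A.W. (1994) Maximum likelihood estimation with partially censored data. *Ann. Statist.*, **22**, 1896–1916.

van der Vaart, A.W. and Wellner, J.A. (1996) *Weak Convergence and Empirical Processes*. New York: Springer.

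Velez, A. (2026) Debiased machine learning with many cross-fitting folds. arXiv:2411.01864.

Wang, Z. and van der Laan, M.J. (2026) Higher-order efficient estimators: a review and simulation-based benchmark study. arXiv:2606.01674.

Woodroofe, M. (1985) Estimating a distribution function with truncated data. *Ann. Statist.*, **13**, 163–177.
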